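# Gerrymandering Election Codes: How Close a Vote Can Sparse Redundancy Protect?

Claude

*Autonomous unpublished manuscript*

## Abstract

Election coding protects SignSGD with majority vote by having each worker report the majority over several data partitions. We ask how close a worst-case vote such a code can protect when its redundancy is small. Let the vote have relative margin $\gamma$, and let a fraction $\alpha$ of the links be attacked. No coding is needed when $\alpha<\gamma/2$. We prove that, in large systems, an election code tolerating any $\alpha>\gamma/2$ has redundancy $\Omega(\gamma^{-2}/\log^{10}(1/\gamma))$. Random Bernoulli codes of redundancy $O(\gamma^{-2})$ tolerate every fixed $\alpha<1/2$, so the smallest coding gain costs almost as much as the largest. The converse follows from a gerrymandering theorem for committees of arbitrary sizes and overlaps. We then show that changing the workers' rule lowers this cost. Explicit *diffusion codes* keep the one-bit messages and the majority-vote master, and need load only $O(\alpha\gamma^{-2}\log^3(1/\gamma))$.

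## 1 Introduction

In SignSGD with majority vote [2], each worker sends one bit per coordinate and the master follows the majority. A few corrupted messages can therefore reverse a close vote. Sohn, Han, Choi and Moon [1] proposed *election coding* as a defense: each worker processes several data partitions and sends the majority of their gradient signs.

Their guarantees are of two kinds. Deterministic codes protect every vote, but have redundancy linear in the number of workers. Random Bernoulli codes are much sparser, but are analyzed for independent votes that all lean toward the true sign. With heterogeneous data, the votes need not behave this way. This paper asks what sparse codes guarantee for *every* vote with a given margin.

Think of partitions as voters and of workers as polling stations. Counting through stations has a risk that direct counting does not: a well-placed minority may carry most stations without any fraud. For example, if the voters form disjoint triples and each triple has three stations, about a third of the voters can win. Overlapping stations make this harder. We determine, up to logarithmic factors, how much harder it can be made.

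**Main contributions:** We show that every sparse election code of redundancy $r$ in which most workers read more than one partition can be overturned at relative margin $\Omega(r^{-1/2}\log^{-5}r)$, with no attacked link (Theorem 1). This gives a sharp jump in the optimal redundancy. It equals $1$ for $\alpha<\gamma/2$, and is $\gamma^{-2}$ up to logarithmic factors from $\alpha>\gamma/2$ to any fixed $\alpha<1/2$ (Theorem 2). In particular, Bernoulli codes are nearly optimal among election codes.

We also construct deterministic codes with a different local rule (Theorem 3). They double the tolerance of the uncoded scheme with load about $1/\gamma$, where election codes need about $1/\gamma^2$.

**Related works:** DRACO [3] and DETOX [4] use redundancy to protect real-valued gradients. Majorities of majorities are studied in circuit complexity [5, 6, 7]. The fan-in bounds in those papers count the top gate, whose fan-in here is already the number of voters.

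Our analysis of Bernoulli codes is the standard argument that random graphs are good samplers (see [8]). Lower bounds for samplers [9, 10] give order $\gamma^{-2}$ when the fraction of misled samples is bounded away from one half, which corresponds to constant $\alpha$. In general, comparing two biased coins gives only order $(\alpha/\gamma)^2$. This is a constant near $\alpha=\gamma/2$, where our jump occurs.

The closest technical work is on bounded-degree constraint satisfaction. Barak et al. [11], building on Dinur et al. [12], beat a random assignment by an amount proportional to the inverse square root of the degree. We borrow their idea of extracting a first-order gain through a polynomial inequality. Their bounds lose a factor exponential in the arity, whereas in an election code the average arity equals the average degree. Removing that loss for majority is the main work here. Minorities that win most neighborhoods are also studied as majority illusions. The result for all graphs in [13] guarantees no margin, and [14] treats random networks.

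Our construction combines the unary reporting of a truncated count [5, 6], rounded diffusion from load balancing [15], and non-backtracking walks [16].

**Notations:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Framework for tolerance at a given margin

### 2.1 Preliminary: election coding

There are $n$ partitions and $n$ workers, with $n$ odd. Fix one coordinate of the model. The gradient signs form a vote $m\in\{\pm1\}^n$. Worker $i$ holds a set $P_i\subseteq[n]$ of size $k_i$ and sends a bit $E_i(m)\in\{\pm1\}$ that depends only on $m_{P_i}$. An attacker flips at most $b$ messages, and the master outputs the majority of what it receives.

Let $d_j$ be the number of workers holding partition $j$. The *redundancy* and the *peak load* are
$$r=\frac1n\sum_i k_i=\frac1n\sum_j d_j,\qquad k=\max_i k_i .$$
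We call any such scheme a *code*. It is an *election code* if every $k_i$ is odd and $E_i(m)=\mathrm{maj}(m_{P_i})$.

### 2.2 Proposed tolerance criterion

Put $S(m)=\sum_j m_j$ and $F(m)=\sum_i E_i(m)$.

**Definition 1.** Let $\Delta\in[n]$ be odd. A code is *$(b,\Delta)$-tolerant* if, under every attack on $b$ links, the master recovers $\mathrm{maj}(m)$ for all $m$ with $|S(m)|\ge\Delta$. Equivalently,
$$\mathrm{sign}(S(m))\,F(m)>2b\quad\text{whenever }|S(m)|\ge\Delta .$$

Throughout, $\alpha=b/n$ and $\gamma=\Delta/n$. The case $\Delta=1$ is the perfect tolerance of [1]. The uncoded scheme has $F=S$, so it is $(b,\Delta)$-tolerant exactly when $2b<\Delta$. To do better, most workers must take a nontrivial majority.

**Lemma 1.** *In a $(b,\Delta)$-tolerant election code with $2b>\Delta$, at least $n/2$ workers have $k_i\ge3$.*

*Proof.* Otherwise, choose $(n-\Delta)/2$ workers with $k_i=1$. Let exactly $(n-\Delta)/2$ partitions, including theirs, vote $-1$. Then $S=\Delta$ and $F\le\Delta<2b$. ∎

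## 3 Election codes against worst-case votes

### 3.1 Random Bernoulli codes

In a Bernoulli code, each worker receives each partition independently with probability $p$. The following guarantee is proven in Appendix C.

**Proposition 1 (Tolerance of Bernoulli codes).** *Let $\alpha<1/2$ and $np\ge 10/((1-2\alpha)\gamma^2)$. With probability at least $1-e^{-n}$, the Bernoulli code is $(b,\Delta)$-tolerant, however the workers break ties.*

### 3.2 Converse bound

The next lemma gives a random vote in which every voter leans toward $+1$, while the committees on average lean toward $-1$.

**Lemma 2 (Local gerrymandering).** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge3$ and $T\ge1$ be integers. Let $(P_i)_{i\in I}$ be a nonempty finite family of subsets of a finite set $V$, with odd sizes $3\le k_i\le K$, such that each $j\in V$ lies in $d_j\le K$ of them. Let $\omega_j\in[K^{-1/2},1]$ satisfy $\omega_j^2d_j\le1$, and put*
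$$w_i=\sum_{j\in P_i}\omega_j,\qquad \eta=\frac{c_0K^{-1/T}}{\log^5K}.$$
*Then there is a random $m\in\{\pm1\}^V$ such that:*

*(a) $\eta\omega_j/2\le\mathbb E\,m_j\le2\eta\omega_j$ for every $j$;*

*(b) $\sum_i\mathbb E\,\mathrm{maj}(m_{P_i})\le-200\,\eta\sum_i w_i/k_i$;*

*(c) each $m_j$ is uncorrelated with all but at most $K^{4T}$ coordinates of $m$.*

The full proof is in Appendix C. The idea is to spend $+1$ votes where they do not matter. Each voter starts with a Gaussian leaning, and moves toward $+1$ when the other members of its committees agree with one another. When committees overlap heavily, these moves can add up and swamp the original leanings. We therefore feed their covariance back into the Gaussian until the two are on the same scale. Bernstein's inequality then turns a first-order gain into an actual one.

Property (c) makes the margin concentrate. This leads to the main result, proven in Appendix B. It needs no regularity and no bound on the peak load.

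**Theorem 1 (Gerrymandering theorem).** *Consider an election code of redundancy $r$ in which at least $n/2$ workers have $k_i\ge3$. Let $T\ge2$ be an integer with $n\ge r^{CT}$. Then some vote $m$ satisfies*
$$F(m)<0\qquad\text{and}\qquad S(m)\ge\frac{c\,n}{r^{1/2+4/T}\log^5r}.$$

When $n\ge r^{C\log r}$, we can take $T$ of order $\log r$, and the margin is at least $cn/(\sqrt r\log^5r)$.

Let $r^\star(n,b,\Delta)$ be the least redundancy of a $(b,\Delta)$-tolerant election code.

**Theorem 2 (Optimal redundancy).** *If $\alpha<\gamma/2$, then $r^\star=1$. If $\gamma/2<\alpha<1/2$, $\gamma\le1/2$ and $\log n\ge C\log^2(1/\gamma)$, then*
$$\frac{c}{\gamma^2\log^{10}(1/\gamma)}\le r^\star\le\frac{21}{(1-2\alpha)\gamma^2}.$$
*For $\gamma/2<\alpha<1/2$, the weaker assumptions $\gamma\to0$ and $\gamma=n^{-o(1)}$ still give $r^\star\ge\gamma^{-2+o(1)}$.*

Thus tolerating one more attacked link than the uncoded scheme costs, up to logarithmic factors, as much as tolerating attacks on 49% of the links.

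### 3.3 Remarks on election codes

**Remark 1.** Even loads with random tie-breaking do not avoid the converse. Delete one partition from each nonempty even set, and give one partition to each idle worker. Every strict local majority is preserved. A guarantee that holds for all tie-breaks therefore passes to an election code of redundancy at most $r+1$.

**Remark 2.** A worst-case guarantee implies a statistical one. Suppose the votes are independent, each with mean at least $\theta>\gamma$ in the direction of the true gradient. By Hoeffding's inequality, a $(b,\Delta)$-tolerant code errs with probability at most $e^{-n(\theta-\gamma)^2/2}$. For fixed $\theta$ and $\alpha<1/2$, constant redundancy thus gives exponentially small error.

## 4 Deterministic diffusion codes

A local majority discards the size of the local lead, and Theorem 1 exploits this loss. The code in Algorithm 1 conserves the lead instead. It multiplies the vote counts, spreads them over a graph so that opposite counts cancel, and reports what remains in unary. Each worker simulates the relevant part of this process from its own partitions, so the workers do not communicate with each other.

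---

**Algorithm 1: Diffusion code** ($\Delta/2\le b\le n/200$)

**Initialize:** Put $\lambda=\lceil b/\Delta\rceil$. Let $R$ be the least positive integer with $(R+1)^25^{-R}\le\gamma/(20\lambda)$. Take a non-bipartite 6-regular Ramanujan graph on $M$ vertices, where $\beta=n/M$ satisfies $300R\le\beta\le CR$.

**Step 1:** Divide the partitions into blocks of size at most $\beta+1$, one for each vertex $v$. Let $Z_v$ be the sum of the votes in block $v$. Divide workers $1,\dots,n-1$ into teams of even sizes $2n_v$, with $n_v\ge0.4\beta$.

**Step 2:** Place the integer $\lambda Z_u$ on each directed edge leaving $u$.

**Step 3:** Perform $R-1$ rounds. In each round, a directed edge holding $X$ passes the five integers $\lfloor(X+a)/5\rfloor$, $a=0,\dots,4$, to its five non-backtracking continuations in a fixed order. Each edge then holds the sum of what it received.

**Step 4:** Let $Y_v$ be the total on the edges entering $v$. Worker $l\in[2n_v]$ of team $v$ sends $+1$ if $Y_v\ge l-n_v$, and $-1$ otherwise. Worker $n$ sends $m_n$.

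---

The required graph exists once $n$ exceeds an absolute constant. The following theorem is proven in Appendix B.

**Theorem 3 (Tolerance of diffusion codes).** *For $\gamma/2\le\alpha\le1/200$, the code in Algorithm 1 is $(b,\Delta)$-tolerant and has peak load*
$$k\le C\,\frac{\alpha}{\gamma^2}\log^3\frac1\gamma .$$

No choice of encoders makes the load independent of the margin, as the next bound shows. Its proof is in Appendix C.

**Proposition 2 (Arbitrary encoders).** *Every $(b,\Delta)$-tolerant code with $b\ge\Delta$ has peak load $k>(8\gamma)^{-1/2}$.*

**Remark 3.** Take $b=\Delta$, about twice the tolerance of the uncoded scheme. Ignoring logarithms, election codes need load $\gamma^{-2}$, diffusion codes use $\gamma^{-1}$, and every code needs $\gamma^{-1/2}$. We do not know whether diffusion codes are optimal.

## 5 Conclusions

We determined, up to logarithmic factors, the redundancy that sparse election codes need against worst-case votes. Bernoulli codes nearly attain it, and a different one-bit encoder improves on it quadratically when $\alpha$ is comparable to $\gamma$. We leave open the logarithmic gap in Theorem 2 and the gap in Remark 3. Our converse has the matching exponent only for $r=n^{o(1)}$, so it does not cover the choice $p=\Theta(\sqrt{\log n/n})$ analyzed in [1].

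## Broader Impact

A sparse election code can reverse a vote that the uncoded scheme counts correctly, which matters when the data are heterogeneous. Our results are worst-case and asymptotic. They do not say how often such votes arise in training.

## A Notations and preliminaries

For a random variable, write $\|X\|=(\mathbb EX^2)^{1/2}$. Let $g$ be a centered Gaussian vector with covariance $\Sigma$, and put $[a,a']=g_ag_{a'}-\Sigma_{aa'}$. We use the following known facts.

**(A1) Wick's formula.** $\mathbb E\,[a,a'][l,l']=\Sigma_{al}\Sigma_{a'l'}+\Sigma_{al'}\Sigma_{a'l}$.

**(A2) Gaussian integration by parts, applied twice.** If $z$ is a linear combination of the variables $[a,a']$, and $f$ is smooth and bounded with bounded first and second derivatives, then
$$\mathbb E[zf(g)]=\tfrac12\sum_{a,a'}\mathbb E[\partial_a\partial_{a'}f(g)]\;\mathbb E[g_ag_{a'}z].$$

**(A3) Tails** [17, Ch. 6]. A polynomial $X$ of degree at most two in $g$ satisfies $\mathbb P(|X|>L\|X\|)\le Ce^{-cL}$ for all $L>0$.

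**(A4) Bernstein's inequality.** A real polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le D\max_{[-1,1]}|P|$.

**(A5) Ramanujan graphs** [18]. For each prime $q\equiv1\pmod{20}$, there is an explicit connected 6-regular graph on $q(q^2-1)/2$ vertices whose eigenvalues other than $6$ lie in $[-2\sqrt5,2\sqrt5]$. Consecutive sizes have bounded ratio, by the prime number theorem for progressions.

**(A6) Non-backtracking walks** [16, Eqs. (11)–(12)]. If $\mathbf A$ is the adjacency matrix of such a graph, the matrix counting non-backtracking walks of length $R$ is
$$5^{R/2}\big(U_R-\tfrac15U_{R-2}\big)\big(\mathbf A/(2\sqrt5)\big).$$
Here $U_R$ is the Chebyshev polynomial of the second kind, and $|U_R|\le R+1$ on $[-1,1]$. Dividing by $6\cdot5^{R-1}$ gives a symmetric stochastic matrix $W$ whose norm on vectors of sum zero is at most $(R+1)5^{-R/2}$.

## B Proof of Theorems

### B.1 Proof of Theorem 1

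The hypothesis gives $r\ge2$, so we may assume $n\ge20$. Let $H=\{j:d_j>10r\}$, which has size less than $n/10$. Let $I_0$ be the set of workers with $k_i\ge3$ that have most of their partitions outside $H$.

**Case I:** $|I_0|<n/10$. Let all of $H$ vote $-1$. At least $0.4n$ workers with $k_i\ge3$ then send $-1$, and these together with the single-partition workers number at least $0.9n$. Setting at most $n/10+1$ further votes to $-1$ therefore makes $F<0$. With all other votes equal to $+1$, we have $S\ge0.6n-2\ge n/2$.

**Case II:** $|I_0|\ge n/10$. Put $K=\lceil Br^4\rceil$, take $\eta$ from Lemma 2, and set $\delta=\eta/\sqrt{10r}$. Since $T\ge2$ and $r^{3/2}\le K^{3/8}$, a large absolute constant $B$ ensures
$$r/K\le\min(\delta/10,\;1/20).\tag{B.1}$$

Let $I=\{i:3\le k_i\le K\}$ and $H'=\{j:d_j>K\}\subseteq H$. At most $nr/K$ workers have $k_i>K$, and $|H'|\le nr/K$. In each $P_i$ with $i\in I$, replace every element of $H'$ by a new copy that belongs to that set alone. Let $V$ consist of $[n]\setminus H'$ and these copies.

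Apply Lemma 2 with $\omega_j=\max(d_j,10r)^{-1/2}$ for the original partitions and $\omega_j=(10r)^{-1/2}$ for the copies. To obtain an actual vote, discard the copies and let all of $H'$ vote $-1$. By monotonicity, this does not increase the output of any worker in $I$.

At least $n/20$ workers lie in $I\cap I_0$, and each has $w_i/k_i\ge1/(2\sqrt{10r})$. By (b), the workers in $I$ contribute at most $-5\delta n$ to $\mathbb EF$. By (a), each single-partition worker contributes at most $2\delta$. Using (a) and (B.1), we get
$$\mathbb EF\le-5\delta n+2\delta n+0.1\delta n\le-2\delta n,$$
$$\mathbb ES\ge0.9n\cdot\delta/2-0.1\delta n=0.35\,\delta n .$$

By (c), $\operatorname{Var}S\le nK^{4T}$. Chebyshev's inequality gives
$$\mathbb P(S<\delta n/4)\le\frac{100K^{4T}}{\delta^2n}\le\delta .$$
The last step uses $n\ge r^{CT}$, together with $1/\delta\le K\le r^{O(1)}$.

If $F$ were positive whenever $S\ge\delta n/4$, we would have $\mathbb EF\ge-\delta n$, a contradiction. Since $F$ is an odd integer, some vote has $F<0$ and
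$$S\ge\delta n/4\ge c\,n\,r^{-1/2-4/T}\log^{-5}r.\qquad∎$$

### B.2 Proof of Theorem 2

Every election code has $r\ge1$, so the uncoded scheme gives the first claim.

For the upper bound, put $\rho=10/((1-2\alpha)\gamma^2)$. If $\rho\ge n$, give every partition to every worker. Otherwise take $p=\rho/n$. By Proposition 1 and Markov's inequality, some Bernoulli code is tolerant for all tie-breaks and has redundancy at most $2\rho$. Remark 1 then gives $r^\star\le2\rho+1$, which implies the stated bound.

For the lower bound, consider a tolerant election code. We may assume $r\le\gamma^{-2}$. By Lemma 1, Theorem 1 applies whenever $n\ge\gamma^{-2CT}$. The vote it produces must have $S<\Delta$, so
$$r^{1/2+4/T}\ge\frac{c}{\gamma\log^5(1/\gamma)} .$$
If $\log n\ge C\log^2(1/\gamma)$, take $T=\lceil4\log(1/\gamma)\rceil$, for which $r^{4/T}\le e^2$. If $\gamma=n^{-o(1)}$, every fixed $T$ is eventually allowed, which gives the last claim. ∎

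### B.3 Proof of Theorem 3

**Load.** We have $\lambda\Delta\le b+\Delta\le3b$, so $\lambda\gamma\le3\alpha$ and $6\lambda\gamma\le0.1$. The minimality of $R$ gives $R=O(\log(1/\gamma))$ and $5^R=O(R^2\lambda/\gamma)$. In particular $R=O(\log n)$, so (A5) supplies the graph for large $n$.

The value $Y_v$ depends only on the blocks at the starts of the non-backtracking walks of length $R$ that end at $v$. Hence
$$k\le6\cdot5^{R-1}(\beta+1)=O(R^3\lambda/\gamma)=O\big(\alpha\gamma^{-2}\log^3(1/\gamma)\big).$$

**Tolerance.** Every encoder is nondecreasing in every vote, so it suffices to treat $|S|=\Delta$. The five integers in Step 3 sum to $X$. Therefore
$$\sum_vY_v=6\lambda S .\tag{B.2}$$

Without rounding we would have $Y=6\lambda WZ$, with $W$ as in (A6). Each edge receives five parts, each within $1$ of a fifth of the sender's value. The largest error on an edge thus grows by at most $5$ per round, and
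$$|Y_v-6\lambda(WZ)_v|\le30R\le0.1\beta .$$

Write $(WZ)_v=S/M+e_v$. By (A6),
$$\sum_ve_v^2\le\frac{\gamma}{20\lambda}M(\beta+1)^2\le\frac{1.1\,\Delta\beta}{20\lambda}.$$
Since $6\lambda\Delta/M=6\lambda\gamma\beta\le0.1\beta$, we also have $|Y_v|\le0.2\beta+6\lambda|e_v|$.

The bits of team $v$ sum to twice the truncation of $Y_v$ to $[-n_v,n_v]$. Using $(x-a)_+\le x^2/(4a)$ for $a>0$, the total lost to truncation is at most
$$\sum_v\big(6\lambda|e_v|-0.2\beta\big)_+\le\frac{45\lambda^2}{\beta}\sum_ve_v^2\le3\lambda\Delta .$$
Combining this with (B.2), and allowing for worker $n$, gives
$$\mathrm{sign}(S)\,F\ge2(6-3)\lambda\Delta-1\ge6b-1>2b.\qquad∎$$

## C Proof of Lemmas and Propositions

### C.1 Proof of Lemma 2

Give each element that lies in no set an independent vote of mean $\eta\omega_j$. We may then assume $d_j\ge1$ for all $j$. Distances refer to the graph that joins two elements when they lie in a common set.

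Put $L=A\log K$ and $\varepsilon=1/(20L)$, where $A\ge2$ is a large absolute constant. The constants $c,C$ below do not depend on $A$. Call a quantity *negligible*, written $\mathrm{negl}$, if its absolute value is at most $(KL)^Ce^{-cL}$. For large $A$, such a quantity is smaller than any prescribed constant times any prescribed power of $1/(KL)$, uniformly in $K\ge3$. We use this finitely many times.

**Step 1: A quadratic direction.** Call a covariance matrix $\Sigma$ on $V$ *admissible* if it has unit diagonal and nonnegative entries. Let $g\sim N(0,\Sigma)$. For $Q\subseteq V$, let $s_Q=s_Q(\Sigma)$ be the standard deviation of $\sum_{a\in Q}g_a$. Then $\sqrt{|Q|}\le s_Q\le|Q|$. By (A1), any two nonnegative combinations of the variables $[a,a']$ have nonnegative inner product.

For $j\in P_i$ and $Q=P_i\setminus\{j\}$, define
$$e_{ij}=\sum_{\substack{a,a'\in Q\\ a\ne a'}}[a,a']=\Big(\big(\textstyle\sum_{a\in Q}g_a\big)^2-s_Q^2\Big)-\displaystyle\sum_{a\in Q}(g_a^2-1).$$
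The first term on the right has norm $\sqrt2\,s_Q^2$. The second has norm $(2\sum_{a,a'\in Q}\Sigma_{aa'}^2)^{1/2}\le\sqrt2\,s_Q$. Since $s_Q\ge\sqrt2$ and $s_{P_i}\le s_Q+1$,
$$\|e_{ij}\|\ge(\sqrt2-1)s_Q^2\ge s_{P_i}^2/8 .$$

Fix $j$. Let $v$ be the point of least norm in the convex hull of the $d_j$ unit vectors $e_{ij}/\|e_{ij}\|$. Their inner products are nonnegative, so $\|v\|^2\ge1/d_j\ge\omega_j^2$. By minimality, each of them has inner product at least $\|v\|^2$ with $v$. Thus $z_j=v/\|v\|$ is centered, has norm one, and satisfies
$$\mathbb E[z_je_{ij}]\ge\omega_js_{P_i}^2/8\quad(j\in P_i),\qquad 0\le\mathbb E[g_ag_{a'}z_j]\le\sqrt3\quad(a,a'\in V).\tag{C.1}$$
Moreover, $\operatorname{Cov}(z)$ is admissible.

**Step 2: Choosing the covariance.** Let $\Sigma_0$ be the identity. Set
$$\Sigma_{\ell+1}=\tfrac12\big(\Sigma_\ell+\operatorname{Cov}(z)\big),$$
where $z$ is built from $\Sigma_\ell$ as in Step 1. Each $z_j$ depends only on coordinates of $g$ within distance one of $j$. By induction, $\Sigma_\ell$ vanishes on pairs at distance more than $2\ell$.

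Define
$$\sigma_{i,\ell}=\sqrt{k_i}+\varepsilon s_{P_i}(\Sigma_\ell)\in[\sqrt{k_i},\,2k_i],\qquad\Lambda_\ell=\sum_i\frac{w_i}{\sigma_{i,\ell}} .$$
Then $\Lambda_T^2\ge\Lambda_0^2/(4K)$. So some $\ell<T$ has $\Lambda_{\ell+1}^2\ge(4K)^{-1/T}\Lambda_\ell^2$. Fix this $\ell$ and abbreviate
$$s_i=s_{P_i}(\Sigma_\ell),\quad\tau_i=s_{P_i}(\Sigma_{\ell+1}),\quad\sigma_i=\sigma_{i,\ell+1},\quad\Lambda=\Lambda_{\ell+1}.$$

Hölder's inequality gives $\Lambda^3\le\Lambda_\ell^2\sum_iw_i\sigma_{i,\ell}^2/\sigma_i^3$. Since $\sigma_{i,\ell}\le2s_i$ and $\sigma_i\le 2k_i$,
$$\sum_i\frac{w_is_i^2}{\sigma_i^3}\ge\frac{K^{-1/T}}{16}\Lambda,\qquad\Lambda\ge\sum_i\frac{w_i}{2k_i}\ge\frac{|I|}{2\sqrt K}.\tag{C.2}$$

From now on, $g\sim N(0,\Sigma_\ell)$, $z$ is the associated vector from Step 1, and $g'\sim N(0,\Sigma_{\ell+1})$ is independent of $g$. For $Q\subseteq P_i$, the definition of $\Sigma_{\ell+1}$ shows that $\sum_Qg_a$ and $\sum_Qz_a$ each have variance at most $2\tau_i^2$.

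**Step 3: The random vote.** Fix a smooth, odd, nondecreasing function $\psi:\mathbb R\to[-1,1]$ that is the identity on $[-\frac12,\frac12]$ and constant on $[1,\infty)$. It acts on vectors coordinatewise. For $|t|\le1$ and $0\le u\le\varepsilon$, put
$$y=y(t,u)=\varepsilon(g+g'+tz)+u\omega .$$
Given $g$ and $g'$, draw the votes independently with means $\psi(y_j)$.

Let $\phi_i$ be the multilinear extension of majority on $P_i$, and let $\Phi_i=\phi_i\circ\psi$. Then $\mathbb E\,\mathrm{maj}(m_{P_i})=\mathbb E\,\Phi_i(y)$. All partial derivatives of $\phi_i$ are bounded by $1$ on the cube. Those of $\Phi_i$ of order at most three are therefore bounded by $C$.

Let $\mathcal E_i$ be the event that, for every $j\in P_i$,
$$|g_j|,\ |g'_j|,\ |z_j|\le L\qquad\text{and}\qquad\Big|\sum_{a\in P_i\setminus\{j\}}z_a\Big|\le2L\tau_i .$$
By (A3), its complement has negligible probability. On $\mathcal E_i$, we have $|y_j|<1/2$ for all $j\in P_i$.

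Write $\iota=\sqrt{-1}$ and
$$\Pi_Q(\zeta,\theta)=\prod_{a\in Q}(\cos\theta+\iota\zeta_a\sin\theta).$$
For $\zeta$ in the real cube, this is the characteristic function of the sum of independent votes with means $\zeta_a$. The derivative $\partial_j\phi_i(\zeta)$ is the probability that the other votes in $P_i$ are tied. Their sum is even, so
$$\partial_j\phi_i(\zeta)=\frac1\pi\int_{-\pi/2}^{\pi/2}\Pi_{P_i\setminus\{j\}}(\zeta,\theta)\,d\theta .\tag{C.3}$$

For complex $\zeta_a$, the squared modulus of a factor is $1-\operatorname{Im}\zeta_a\sin2\theta-(1-|\zeta_a|^2)\sin^2\theta$. Hence, whenever all $|\zeta_a|\le1/2$,
$$|\Pi_Q(\zeta,\theta)|\le\exp\Big(-\tfrac12\sin2\theta\sum_{a\in Q}\operatorname{Im}\zeta_a-\tfrac38|Q|\sin^2\theta\Big).\tag{C.4}$$

**Step 4: Fourier decay.** Let $Q\subseteq P_i$ have size $q\ge k_i-3$. Fix a value of $g$ with $|g_a|,|z_a|\le L$ on $P_i$. We claim that
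$$\big|\mathbb E_{g'}\,\Pi_Q(\psi(y),\theta)\big|\le Ce^{-c\sigma_i|\theta|}+\mathrm{negl}\qquad(|\theta|\le\pi/2).\tag{C.5}$$

If $q=0$, then $\sigma_i\le6$ and the claim is trivial. So assume $q\ge1$ and, by conjugation, $\theta\ge0$. Put $\tau=s_Q(\Sigma_{\ell+1})$ and $\xi=\tau^{-1}\sum_Qg'_a$. Write $g'_a=\kappa_a\xi+g''_a$, with $g''$ independent of the standard Gaussian $\xi$. Then $|\kappa_a|\le1$, $\sum_Q\kappa_a=\tau$ and $\|g''_a\|\le1$.

At negligible cost, fix $g''$ with $|g''_a|\le L$ on $Q$, and restrict $\xi$ to $[-L,L]$. For every complex $\xi$ with $|\xi|\le2L$, we have $|y_a|\le6\varepsilon L<1/2$ on $Q$. So $\psi$ can be dropped, which leaves
$$\frac1{\sqrt{2\pi}}\int_{-L}^{L}\Pi_Q(y,\theta)\,e^{-\xi^2/2}\,d\xi .$$

The integrand is entire in $\xi$. Move the contour to $\operatorname{Im}\xi=1$, noting that $\sum_Q\operatorname{Im}y_a=\varepsilon\tau\operatorname{Im}\xi$. By (C.4), $|\Pi_Q|\le1$ on the two vertical sides, so their contribution is negligible. The top side contributes at most
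$$\exp\big(\tfrac12-\tfrac12\varepsilon\tau\sin2\theta-\tfrac38q\sin^2\theta\big).$$

Since $k_i\le4q$ and $\tau_i\le\tau+3\le4\tau$, we have $\sigma_i\le4(\sqrt q+\varepsilon\tau)$. For $\theta\le\pi/4$, use $\sin2\theta\ge\theta$ and $q\sin^2\theta\ge\sqrt q\,\theta/2-1$. For $\theta\ge\pi/4$, use $q\sin^2\theta\ge q/2\ge(\sqrt q+\varepsilon\tau)/4$. This proves (C.5).

Averaging over $g$, integrating by (C.3), and using $\sigma_i\le2K$, we obtain for all allowed $t,u$
$$0\le\mathbb E\,\partial_j\phi_i(\psi(y))\le C/\sigma_i .\tag{C.6}$$

**Step 5: The first-order gain.** Set $t=u=0$. We first show that, for distinct $j,a,a'\in P_i$,
$$\mathbb E\,\partial_j\partial_a\partial_{a'}\phi_i(\psi(y))\le-c/\sigma_i^3 .\tag{C.7}$$

Put $Q=P_i\setminus\{j,a,a'\}$, $q=|Q|\le\sigma_i^2$ and $\chi(\theta)=\mathbb E\,\Pi_Q(\psi(y),\theta)$. The function $\chi$ is real by symmetry. By (C.3), the left side of (C.7) equals $-\frac1\pi\int_{-\pi/2}^{\pi/2}\chi(\theta)\sin^2\theta\,d\theta$.

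For real $|\zeta|\le1$, the numbers $\cos\theta+\iota\zeta\sin\theta$ and $e^{\iota\zeta\theta}\cos\theta$ have modulus at most one and differ by at most $C|\zeta|\theta^2$. Replace the factors of $\Pi_Q$ one at a time, and then remove $\psi$. This gives
$$\big|\chi(\theta)-e^{-\nu\theta^2/2}\cos^q\theta\big|\le C\varepsilon q\theta^2+\mathrm{negl},$$
where $\nu=\operatorname{Var}\sum_{l\in Q}y_l\le3\varepsilon^2\tau_i^2\le3\sigma_i^2$.

The term $e^{-\nu\theta^2/2}\cos^q\theta$ is nonnegative, and is at least $c$ for $|\theta|\le1/\sigma_i$. For $N\ge1$, use this approximation on $|\theta|\le N/\sigma_i$ and (C.5) elsewhere. We get
$$\int_{-\pi/2}^{\pi/2}\chi(\theta)\sin^2\theta\,d\theta\ge\big(c-C\varepsilon N^5-Ce^{-cN}\big)\sigma_i^{-3}-\mathrm{negl}.$$
Choosing a large constant $N$, and then a large $A$, proves (C.7).

Now let $h_i(t)=\mathbb E\,\Phi_i(y(t,0))$ and $h=\sum_ih_i$. By (A2),
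$$h_i'(0)=\varepsilon\sum_{j\in P_i}\mathbb E[z_j\,\partial_j\Phi_i(y)]=\frac{\varepsilon^3}2\sum_{j,a,a'\in P_i}\mathbb E[\partial_j\partial_a\partial_{a'}\Phi_i(y)]\;\mathbb E[g_ag_{a'}z_j].$$

On $\mathcal E_i$, the derivatives of $\Phi_i$ agree with those of the multilinear function $\phi_i$. Terms with a repeated index are therefore negligible. For the other terms, (C.7) and (C.1) give
$$h_i'(0)\le-\frac{c\varepsilon^3}{\sigma_i^3}\sum_{j\in P_i}\mathbb E[z_je_{ij}]+\mathrm{negl}\le-c\varepsilon^3\frac{w_is_i^2}{\sigma_i^3}+\mathrm{negl}.$$
Summing over $i$ and using both parts of (C.2), we obtain
$$h'(0)\le-cL^{-3}K^{-1/T}\Lambda .\tag{C.8}$$

**Step 6: From the derivative to a value.** For $|t|\le1$ and $y=y(t,0)$,
$$h_i'(t)=\varepsilon\sum_{j\in P_i}\mathbb E\big[z_j\,\psi'(y_j)\,\partial_j\phi_i(\psi(y))\big].$$
Since $\|z_j\|=1$, events of negligible probability contribute negligibly here, by Cauchy–Schwarz.

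Replace $\psi'(y_j)$ by $1$ and insert (C.3). As $z_j$ is a function of $g$ alone, (C.5) shows that the range $|\theta|>L/\sigma_i$ contributes negligibly. Finally, restrict to $\mathcal E_i$ and drop $\psi$. Uniformly on $[-1,1]$, this gives $h_i'=f_i+\mathrm{negl}$, where
$$f_i(t)=\frac\varepsilon\pi\sum_{j\in P_i}\int_{|\theta|\le\min(\pi/2,\,L/\sigma_i)}\mathbb E\big[\mathbf 1_{\mathcal E_i}\,z_j\,\Pi_{P_i\setminus\{j\}}(y(t,0),\theta)\big]\,d\theta .$$

The event $\mathcal E_i$ does not depend on $t$, so $f_i$ is a polynomial. Its coefficients are real, by the symmetry $\theta\mapsto-\theta$. For complex $|t|\le2$, on $\mathcal E_i$ we have $|y_a|\le1/2$ and
$$\Big|\sum_{a\in P_i\setminus\{j\}}\operatorname{Im}y_a\Big|\le4L\varepsilon\tau_i\le4L\sigma_i .$$
So (C.4) yields $|f_i(t)|\le Ke^{4L^2}$. By Cauchy's estimates, truncating $f_i$ at degree $D=\lceil8L^2\rceil$ changes it on $[-1,1]$ by at most $Ke^{4L^2}2^{-D}$, which is negligible.

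Integrate from $0$ and sum over $i$. We obtain a real polynomial $P$ of degree at most $D+1$ such that $|h-P|$ and $|h'-P'|$ are at most $|I|\cdot\mathrm{negl}$ on $[-1,1]$. By (A4), (C.8) and (C.2),
$$\max_{[-1,1]}|h|\ge c_1L^{-5}K^{-1/T}\Lambda$$
for an absolute constant $0<c_1\le1$.

The map $(g,g')\mapsto(-g,-g')$ preserves the distribution and fixes $z$, and each $\Phi_i$ is odd. Hence $h$ is odd, and some $t_*\in[-1,1]$ has $h(t_*)\le-c_1L^{-5}K^{-1/T}\Lambda$.

**Step 7: Adding the margin.** By (C.6), the derivative of $\sum_i\mathbb E\,\Phi_i(y(t_*,u))$ with respect to $u$ is at most $C_1\Lambda$, for an absolute constant $C_1$. Take $t=t_*$ and
$$u=\eta=\frac{c_1L^{-5}K^{-1/T}}{C_1+400}\le\varepsilon ,$$
which defines $c_0$. The sum is then at most $-400\eta\Lambda$, and (C.2) gives (b).

Next, $\mathbb E\,m_j=\mathbb E\,\psi(y_j)=\eta\omega_j+\mathrm{negl}$, which gives (a).

Finally, $m_j$ depends only on its own coin, on $g'_j$, and on the coordinates of $g$ within distance one of $j$. Two votes at distance more than $2\ell+2$ are therefore independent. Since $2\ell+2\le2T$ and a ball of radius $2T$ has at most $K^{4T}$ elements, (c) follows. ∎

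### C.2 Proof of Proposition 1

Fix $m$ with $S(m)\ge\Delta$, and let $U_i=\sum_{j\in P_i}m_j$. For $\theta>0$,
$$\mathbb P(U_i\le0)\le\mathbb E\,e^{-\theta U_i}\le\exp\big(np(\cosh\theta-1-\gamma\sinh\theta)\big).$$
The infimum over $\theta$ is $\exp(np(\sqrt{1-\gamma^2}-1))\le e^{-np\gamma^2/2}$.

The variables $U_i$ are independent, and $F(m)\le2b$ requires $U_i\le0$ for at least $(1-2\alpha)n/2$ workers. A union bound over $m$ and over the set of these workers bounds the failure probability by
$$4^n\exp\big(-np\,\gamma^2(1-2\alpha)n/4\big)\le4^ne^{-2.5n}\le e^{-n}.$$
Negating $m$ shows that the same event covers the votes with $S(m)\le-\Delta$. ∎

### C.3 Proof of Proposition 2

A tolerant code has $k\ge1$. Suppose that $8k^2\Delta\le n$. At least $3n/4$ partitions have $d_j\le4k$. From them, choose $\lfloor3n/(4\Delta)\rfloor\ge n/(2\Delta)$ disjoint sets of size $\Delta$.

Let $J$ be one of these sets, and consider changing its votes from all $-1$ to all $+1$. The change in $F$ depends only on the partitions outside $J$ that share a worker with $J$. There are at most $4k(k-1)\Delta\le(n-\Delta)/2$ of them. Whatever their votes are, the remaining votes can be chosen so that the sum outside $J$ is zero. The change then takes $S$ from $-\Delta$ to $\Delta$. So it increases $F$ by more than $4b$, for every choice of the votes outside $J$.

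Start from the all $-1$ vote and change the sets one after another. This increases $F$ by more than $4b\cdot n/(2\Delta)\ge2n$, which contradicts $|F|\le n$. ∎

## References

[1] J. Sohn, D.-J. Han, B. Choi, J. Moon. Election coding for distributed learning: Protecting SignSGD against Byzantine attacks. NeurIPS, 2020. arXiv:1910.06093.

[2] J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.

[3] L. Chen, H. Wang, Z. Charles, D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. ICML, 2018.

[4] S. Rajput, H. Wang, Z. Charles, D. Papailiopoulos. DETOX: A redundancy-based framework for faster and more robust gradient aggregation. NeurIPS, 2019.

[5] A. Kulikov, V. Podolskii. Computing majority by constant depth majority circuits with low fan-in gates. *Theory Comput. Syst.* 63, 2019.

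[6] G. Posobin. Computing majority with low-fan-in majority queries. arXiv:1711.10176.

[7] P. Hrubeš, S. Natarajan Ramamoorthy, A. Rao, A. Yehudayoff. Lower bounds on balancing sets and depth-2 threshold circuits. ICALP, 2019.

[8] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures Algorithms* 11, 1997.

[9] R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Inform. Process. Lett.* 53, 1995.

[10] J. Radhakrishnan, A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.* 13, 2000.

[11] B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. APPROX/RANDOM, 2015.

[12] I. Dinur, E. Friedgut, G. Kindler, R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 2007.

[13] M. Venema-Los, Z. Christoff, D. Grossi. On the graph theory of majority illusions. arXiv:2304.02258.

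[14] M. Venema-Los, Z. Christoff, S. Donderwinkel, D. Grossi. Majority illusions in large random networks. arXiv:2607.22132.

[15] Y. Rabani, A. Sinclair, R. Wanka. Local divergence of Markov chains and the analysis of iterative load-balancing schemes. FOCS, 1998.

[16] N. Alon, I. Benjamini, E. Lubetzky, S. Sodin. Non-backtracking random walks mix faster. *Commun. Contemp. Math.* 9, 2007. arXiv:math/0610550.

[17] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[18] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
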